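# Monogamy of the quantum advantage in local differential privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the high-privacy regime, quantum local differential privacy (QLDP) allows a data collector almost twice the utility allowed by classical local differential privacy (LDP). However, a classical report can be handed to any number of collectors at no cost in privacy, whereas a quantum report cannot be copied. We ask whether several collectors can enjoy the quantum advantage simultaneously when privacy must hold against their coalition. We prove a monogamy inequality for the symmetric logarithmic derivative Fisher information of two collectors, which holds in every dimension and is sharp in the high-privacy regime, and we extend it to more collectors. When the number $n$ of possible values of the private data is even, it follows that the leading-order advantage vanishes with two collectors for distribution estimation, with three for symmetric hypothesis testing, and with four for the Holevo information and asymmetric hypothesis testing. When $n$ is odd, a factor of at most $n^2/(n^2-1)$ remains. In contrast, the advantage for the right logarithmic derivative Fisher information can be shared in full among any number of collectors, at every privacy level.

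## 1 Introduction

Local differential privacy (LDP) protects data providers who do not trust the party analyzing their data [2]. Each provider randomizes a private value and releases only the resulting report. A parameter $\epsilon>0$ limits how strongly the report may depend on the private value. The largest utility compatible with this limit has been studied for many tasks, including hypothesis testing and distribution estimation [3, 4].

In quantum local differential privacy (QLDP), the report is a quantum state. This brings no benefit for binary data [5]. For data with $n\ge3$ possible values, Yoshida [6] found a quantum advantage for a utility function based on the right logarithmic derivative (RLD) Fisher information. Nam et al. [7] then found advantages in hypothesis testing for small $n$. Recently, Yoshida [1] determined the optimal values as $\epsilon\to+0$. For the Holevo information and the error exponents in symmetric and asymmetric hypothesis testing, the ratio of the quantum optimum to the classical one tends to
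$$
\frac{n(n-1)}{2\lfloor n/2\rfloor\lceil n/2\rceil}.\tag{1}
$$
This ratio is attained by an isoclinic mechanism, and it approaches $2$ for large $n$. Jung et al. [8] realized the same ratio with shared entanglement and one classical bit per provider.

These works consider a single collector. Yet the same reports are often wanted by several parties that analyze them independently, such as an agency and its auditor. A provider cannot prevent these parties from pooling what they hold, so the privacy constraint must apply to all of them together. Classically, this requirement costs nothing, because every collector can receive the same report. A quantum report cannot be copied, although the provider knows the private value and may prepare any entangled state across the collectors. This leads to the following questions, which to our knowledge have not been considered:

- whether several collectors can all exceed the classical optimal value,
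- whether the advantage merely decays or vanishes at a finite number of collectors, and
- whether the answer is the same for all utility functions, as (1) is.

Known limits on copying do not answer them. The no-broadcasting theorem [9] excludes perfect copies, but an imperfect copy might still outperform every classical report. Broadcasting of Fisher information has been studied for one-parameter families and for particular cloning machines [10, 11, 12], without a privacy constraint. Quantum information also becomes approximately classical when it is distributed to many receivers [13, 14]. The errors in those results grow with the dimension, which is unrestricted here, and they are nonzero for every finite number of receivers.

### 1.1 Main contributions

We prove that the symmetric logarithmic derivative (SLD) Fisher informations of two collectors sum to at most $(e^\epsilon-1)^2/2$. Copying a classical report attains this bound as $\epsilon\to+0$ when $n$ is even. Thus one collector can exceed the classical optimum only to the extent that the other falls below it.

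We then treat general monotone metrics. Under a condition satisfied by the metrics behind estimation, hypothesis testing, and the Holevo information, the advantage vanishes for even $n$ at a finite number of collectors. This number depends on neither $n$ nor the dimension. Two collectors suffice for distribution estimation, three for symmetric testing, and four for the Holevo information and asymmetric testing. We do not know whether the last two numbers are minimal, but we bound the advantage that can survive below them.

Finally, we show that the RLD utility function of [6] behaves in the opposite way. Arbitrarily many collectors can simultaneously approach its single-collector quantum optimum. Hence the independence of the ratio from the utility function does not extend to several collectors.

### 1.2 Structure of this paper

Section 2 formulates the problem, and Section 3 states the results. Section 4 explains their origin and their sharpness. Section 5 lists the remaining questions. The proofs are in the Appendices.

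## 2 Preliminaries

Let $n\ge2$, $[n]=\{1,\dots,n\}$, and $\epsilon>0$. All Hilbert spaces are finite-dimensional. The symbol $\mathbb E$ denotes the average over independent uniform indices $x,y\in[n]$. For states $\vec\rho=(\rho_1,\dots,\rho_n)$, set $\rho_{\rm avg}=\mathbb E\rho_x$ and $\delta\rho_x=\rho_x-\rho_{\rm avg}$. We also use the parity factor
$$
r_n=\frac{n^2}{4\lfloor n/2\rfloor\lceil n/2\rceil}=\begin{cases}1&(n\text{ even}),\\ n^2/(n^2-1)&(n\text{ odd}).\end{cases}
$$

**Mechanisms with several collectors.**—A tuple $\vec\rho$ is *$\epsilon$-QLDP* if $\rho_y\le e^\epsilon\rho_x$ for all $x,y$. Its states then share a support, on which all inverses and metrics are taken. The $\epsilon$-LDP mechanisms are those with diagonal states.

**Definition 2.1.** A *$k$-collector $\epsilon$-QLDP mechanism* is an $\epsilon$-QLDP tuple $\vec\rho$ on a space $\mathcal H_1\otimes\cdots\otimes\mathcal H_k$. Its tuple of marginals on $\mathcal H_l$ is denoted by $\vec\rho^{\,(l)}$.

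Each $\vec\rho^{\,(l)}$ is again $\epsilon$-QLDP. The definition allows shared randomness and entanglement. It also covers any channel that splits a single $\epsilon$-QLDP report into $k$ parts. Each collector may jointly measure its parts of many reports, but its utility is evaluated without help from the other collectors.

**Formulation of optimization problems.**—For a utility function $\Phi$, define
$$
\mathrm{OPT}_{n,k}(\epsilon;\Phi)=\sup_{\vec\rho}\ \min_{l\in[k]}\Phi(\vec\rho^{\,(l)}),
$$
where $\vec\rho$ ranges over $k$-collector $\epsilon$-QLDP mechanisms of all dimensions. Let $\mathrm{OPT}^{\rm C}_n(\epsilon;\Phi)$ be the supremum of $\Phi$ over $\epsilon$-LDP mechanisms. Since classical reports can be copied,
$$
\mathrm{OPT}_{n,1}\ge\mathrm{OPT}_{n,2}\ge\cdots\ge\mathrm{OPT}^{\rm C}_n.\tag{2}
$$

**Petz monotone metrics.**—Let $f\colon(0,\infty)\to(0,\infty)$ be operator monotone with $f(1)=1$ and $f(t)=tf(1/t)$. For a state $\sigma=\sum_i\lambda_i|i\rangle\langle i|$ and a Hermitian matrix $X$, the associated metric is
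$$
J^f_\sigma[X]=\sum_{i,j}\frac{|X_{ij}|^2}{\lambda_jf(\lambda_i/\lambda_j)}.
$$
It does not increase under quantum channels [16].

Since $t/f(t)$ is operator monotone, $1/f(t)$ is a probability mixture of the functions $1/(ut+1-u)$, $u\in[0,1]$ [17]. Symmetrizing in $i,j$ and setting $\gamma=(2u-1)^2$ gives
$$
J^f_\sigma[X]=\sum_{i,j}\frac{2|X_{ij}|^2}{\lambda_i+\lambda_j}\,g_f(\tau_{ij}^2),\qquad
\tau_{ij}=\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j},\qquad
g_f(z)=\int_{[0,1]}\frac{\mathrm d\pi_f(\gamma)}{1-\gamma z},\tag{3}
$$
where $\pi_f$ is a probability measure. For the SLD metric, the Wigner–Yanase (WY) metric, the Bogoliubov–Kubo–Mori (BKM) metric, and the RLD metric, we have
$$
g_{\rm SLD}=1,\qquad g_{\rm WY}=\frac2{1+\sqrt{1-z}},\qquad g_{\rm BKM}=\frac{\operatorname{artanh}\sqrt z}{\sqrt z},\qquad g_{\rm RLD}=\frac1{1-z}.
$$
The WY metric is called WYD$(1/2)$ in [1]. We call
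$$
\alpha_f=\pi_f(\{1\})=\lim_{t\to+0}\frac{2t}{f(t)}
$$
the *RLD weight* of $f$. It is zero for the first three metrics.

The *Fisher information of a mechanism* is
$$
F^f(\vec\rho)=\mathbb E\,J^f_{\rho_{\rm avg}}[\delta\rho_x].
$$
We write $F^{[\gamma]}$ for this quantity when $g_f(z)$ is replaced by $1/(1-\gamma z)$. In particular, $F^{[0]}=F^{\rm SLD}$ and $F^{[1]}=F^{\rm RLD}$.

## 3 Main results

### 3.1 Monogamy of Fisher information

For a $k$-collector $\epsilon$-QLDP mechanism, consider the normalized average
$$
\bar F^f=\frac1{k(e^\epsilon-1)^2}\sum_{l\in[k]}F^f(\vec\rho^{\,(l)}).
$$
For even $n$, copying the balanced binary mechanism of [3] gives $\bar F^f\to1/4$ as $\epsilon\to+0$. For $k=1$, the optimal isoclinic mechanism $\vec\sigma^*$ of [1] gives $\bar F^f\to(n-1)/(2n)$.

**Main results (1).**—The following inequalities hold for all $n$, $\epsilon$, and dimensions.

**Theorem 3.1.** *Every two-collector $\epsilon$-QLDP mechanism satisfies*
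$$
F^{\rm SLD}(\vec\rho^{\,(1)})+F^{\rm SLD}(\vec\rho^{\,(2)})\le\frac{(e^\epsilon-1)^2}{2}.\tag{4}
$$
*More generally, every $k$-collector $\epsilon$-QLDP mechanism satisfies*
$$
\bar F^{[a_k]}\le\frac14\quad(k\ge2),\qquad\text{where }a_k=\frac{(k-1)(k-2)}{k^2},\tag{5}
$$
$$
3\bar F^{[b_k]}+\bar F^{\rm RLD}\le1\quad(k\ge3),\qquad\text{where }b_k=\frac{(k-1)(k-3)}{k^2}.\tag{6}
$$

**Theorem 3.2.** *Assume $\alpha_f<1/4$. Then there is an integer $k_f$, depending only on $f$, such that every $k$-collector $\epsilon$-QLDP mechanism with $k\ge k_f$ satisfies $\bar F^f\le1/4$. One can take*
$$
k_{\rm SLD}=2,\qquad k_{\rm WY}=3,\qquad k_{\rm BKM}=4.
$$
*Moreover, $\bar F^f\le g_f(1/2)/4$ for every $f$ when $k=2$, and $\bar F^{\rm BKM}\le1.02/4$ when $k=3$.*

The quadratic term of every utility function in [1, Theorem 3.1] is a positive multiple of some $F^f$. Theorem 3.2 therefore applies to such a function whenever $\alpha_f<1/4$ and its Taylor remainder is $o(\epsilon^2)$ uniformly over mechanisms. For the utility functions below, Appendix C supplies the required uniform bounds.

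### 3.2 Optimal values with several collectors

**Distribution estimation.**—Suppose that the private data are i.i.d. with an unknown distribution $p$. A collector then holds $N$ copies of $\sum_xp(x)\rho_x$. Consider estimators of $p$, based on arbitrary joint measurements, that are locally unbiased at the uniform distribution. Let $M(\vec\rho)$ be the supremum of $1/(N\cdot\mathrm{MSE})$ over $N$ and these estimators, where MSE is the mean squared Euclidean error at the uniform distribution. Set $M(\vec\rho)=0$ if there is no such estimator.

**Holevo information and error exponents.**—Fix $\eta\in(0,1]$ and set $\tilde\rho_x=\rho_{\rm avg}+\eta\,\delta\rho_x$. The Holevo information and the error exponents of the asymmetric and symmetric tests in [1, 7] are
$$
\chi(\vec\rho)=\mathbb E\,D(\rho_x\|\rho_{\rm avg}),\qquad
A^\eta(\vec\rho)=\min_xD(\tilde\rho_x\|\rho_{\rm avg}),\qquad
S^\eta(\vec\rho)=\min_{x\ne y}C(\tilde\rho_x,\tilde\rho_y).
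$$
Here $D$ is the Umegaki relative entropy, and $C(\omega,\omega')=-\ln\min_{s\in[0,1]}\operatorname{Tr}\omega^s\omega'^{\,1-s}$ is the Chernoff information.

**Main results (2).**—We compare the optimal values with their classical counterparts.

**Theorem 3.3.** *Let $k\ge2$, and let $\Phi$ be one of $M,S^\eta,\chi,A^\eta$. With the constants $c_k(\Phi)$ of Table 1,*
$$
\limsup_{\epsilon\to+0}\frac{\mathrm{OPT}_{n,k}(\epsilon;\Phi)}{\mathrm{OPT}^{\rm C}_n(\epsilon;\Phi)}\le c_k(\Phi)\,r_n.
$$
*In particular, the ratio tends to $1$ if $n$ is even and $c_k(\Phi)=1$.*

| $\Phi$ | $k=1$ | $k=2$ | $k=3$ | $k\ge4$ |
|---|---|---|---|---|
| $M$ | $2(n-1)/n$ | $1$ | $1$ | $1$ |
| $S^\eta$ | $2(n-1)/n$ | $4-2\sqrt2<1.172$ | $1$ | $1$ |
| $\chi$, $A^\eta$ | $2(n-1)/n$ | $\sqrt2\ln(1+\sqrt2)<1.247$ | $1.02$ | $1$ |

*Table 1: The constants $c_k(\Phi)$.*

The column $k=1$ is included for comparison, and $c_1r_n$ is the ratio (1). For $M$, this ratio is also attained by $\vec\sigma^*$. Indeed, $\sigma^*_{\rm avg}$ is maximally mixed, so the SLD Cramér–Rao bound equals the Holevo bound, which is asymptotically attainable [19, 20].

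**Remark 3.4.** The proofs of Theorems 3.1 and 3.2 and of the upper bound on $\chi$ work for any prior on $[n]$. If the prior in $\chi$ is optimized too, the classical value $\epsilon^2/8+o(\epsilon^2)$ is available for every $n$. In that formulation, four collectors have no leading-order advantage for odd $n$ either.

### 3.3 A quantum advantage that can be shared

For $\theta\in[0,1]$, the utility function of [6] is
$$
R^\theta(\vec\rho)=\min_{x\ne y}\operatorname{Tr}(\rho_y-\rho_x)^2\bigl((1-\theta)\rho_x+\theta\rho_y\bigr)^{-1}.
$$
By [6, Theorem 2.2] (see also [1]),
$$
\mathrm{OPT}_{n,1}(\epsilon;R^\theta)=\frac{(e^\epsilon-1)^2}{e^\epsilon+\theta(1-\theta)(e^\epsilon-1)^2},\tag{7}
$$
and this strictly exceeds the classical optimal value when $n\ge3$.

**Main results (3).**—Adding collectors does not reduce this value.

**Theorem 3.5.** *For all $n\ge2$, $k\ge1$, $\epsilon>0$, and $\theta\in[0,1]$,*
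$$
\mathrm{OPT}_{n,k}(\epsilon;R^\theta)=\mathrm{OPT}_{n,1}(\epsilon;R^\theta).
$$

Every $\epsilon$-QLDP mechanism satisfies $F^{\rm RLD}\ge e^{-\epsilon}\frac{n-1}{2n}R^\theta$. Theorem 3.5 thus shows that some restriction on the RLD weight is necessary in Theorem 3.2.

## 4 Structural origin of monogamy

**Two extremal mechanisms.**—Inequality (4) is asymptotically attained in two different ways. The first is to copy a classical report, which gives each collector $\epsilon^2/4+o(\epsilon^2)$ for even $n$.

The second is to send $\sigma_x^*$ to the first collector with probability $w$ and to the second otherwise. The collector who is left out receives an erasure symbol. The two Fisher informations are then $wF^{\rm SLD}(\vec\sigma^*)$ and $(1-w)F^{\rm SLD}(\vec\sigma^*)$, whose sum is $\frac{n-1}{2n}\epsilon^2+o(\epsilon^2)$.

Consequently, as $\epsilon\to+0$ and then $n\to\infty$, the attainable pairs of SLD Fisher informations, in units of $\epsilon^2$, fill out exactly the triangle
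$$
t_1\ge0,\qquad t_2\ge0,\qquad t_1+t_2\le\tfrac12.
$$
The classical optimum is the midpoint of its hypotenuse. The limiting factor $2$ in (1) corresponds to an endpoint, where one collector receives both shares.

**Sum and difference of two observables.**—Suppose that the collectors use observables $H_x^1$ and $H_x^2$ to detect the input $x$. Lemma A.1 bounds the signal carried by $H_x^1+H_x^2$ by a classical term plus a term involving commutators. Observables of different collectors commute, so
$$
[H_x^1+H_x^2,\,H_y^1+H_y^2]=[H_x^1-H_x^2,\,H_y^1-H_y^2].\tag{8}
$$
Any gain from noncommutativity in the sum therefore forces the difference to fluctuate, and this fluctuation cancels the gain. The use of commutators to force such noise goes back to Arthurs and Kelly [15]. Here it is combined with a fourth-order consequence of the privacy constraint.

**Role of the metric.**—By (3), the metrics differ only on coherences between unequal eigenvalues of $\rho_{\rm avg}$. By the uncertainty relation, these coherences force further disagreement among the collectors. This produces the parameters $a_k$ and $b_k$, which approach $1$ but never reach it. At $\gamma=1$, the weight of a coherence grows fast enough to compensate for arbitrary attenuation of the report. The mechanisms proving Theorem 3.5 exploit this by spreading one weak excitation coherently over all collectors.

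## 5 Conclusion and future work

In the high-privacy regime, the quantum advantages for estimation, hypothesis testing, and the Holevo information depend on exclusive or nearly exclusive access to the reports. For even $n$, they all vanish once four collectors must be served, regardless of the dimension and entanglement of the reports.

Three questions remain. First, we do not know whether two collectors already eliminate the advantages for $S^\eta$, $\chi$, and $A^\eta$. Second, for odd $n$ and the uniform prior, we have not excluded the residual factor $n^2/(n^2-1)$. Third, the inequalities of Theorem 3.1 hold for every $\epsilon$, but we have shown them to be sharp only as $\epsilon\to+0$. The exact trade-off between two collectors at a fixed privacy level is open.

# Appendices

## A Operator inequalities

Call a family $Z=(Z_x)_{x\in[n]}$ of Hermitian matrices *centered* if $\mathbb EZ_x=0$, and put $V_Z=\mathbb EZ_x^2$.

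Fix a centered family $L$ on a space $\mathcal R$ such that $\|L_x-L_y\|\le1$ for all $x,y$. Write $V=V_L$, so that
$$
V=\tfrac12\mathbb E(L_x-L_y)^2\le\tfrac12I.\tag{9}
$$
For a centered family $Z$ on another space $\mathcal H$, define Hermitian operators on $\mathcal R\otimes\mathcal H$ by
$$
T_Z=\mathbb E\,L_xZ_x,\qquad\Gamma_Z=\mathbb E\,L_xL_y[Z_x,Z_y].
$$
Identity tensor factors are omitted, so every $L_x$ commutes with every $Z_y$. The brackets $\langle\cdot\rangle$ denote the expectation in a fixed unit vector of $\mathcal R\otimes\mathcal H$.

**Lemma A.1.** *Every centered family $Z$ on $\mathcal H$ satisfies*

1. $\langle T_Z\rangle^2\le\langle VV_Z\rangle$;
2. $\Gamma_Z\le V_Z$;
3. $3T_Z^2+VV_Z\le V_Z+\Gamma_Z$.

*Proof.* For all vectors $u,v$, the Cauchy–Schwarz inequality gives
$$
|\langle u|T_Z|v\rangle|\le\mathbb E\,\|L_xu\|\,\|Z_xv\|\le\|V^{1/2}u\|\,\|V_Z^{1/2}v\|.\tag{10}
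$$

For $\zeta>0$, put $P=V+\zeta I$ and $Q=V_Z+\zeta I$. These operators commute, and $P^{-1/2}T_ZQ^{-1/2}$ is a contraction by (10). Conjugating it by $P^{1/4}Q^{-1/4}$ gives the Hermitian operator $(PQ)^{-1/4}T_Z(PQ)^{-1/4}$, whose eigenvalues therefore lie in $[-1,1]$. Hence $\pm T_Z\le(PQ)^{1/2}$, and
$$
\langle T_Z\rangle^2\le\langle(PQ)^{1/2}\rangle^2\le\langle PQ\rangle.
$$
Letting $\zeta\to0$ proves assertion 1.

Next, set $W_{xy}=L_xZ_y+L_yZ_x$. Since $\mathbb EL_xL_yZ_yZ_x=T_Z^2-\Gamma_Z$, we have
$$
0\le\mathbb EW_{xy}^2=2VV_Z+2T_Z^2-2\Gamma_Z.\tag{11}
$$
By (9) and (10), both $VV_Z$ and $T_Z^2$ are at most $V_Z/2$. This proves assertion 2.

Finally, set $N_{xy}=L_xZ_x+L_yZ_y$, so that $(L_x-L_y)(Z_x-Z_y)=N_{xy}-W_{xy}$. The average of $W_{xy}$ over either index is zero, and each summand of $N_{xy}$ depends on only one index. Thus $\mathbb EN_{xy}W_{xy}=\mathbb EW_{xy}N_{xy}=0$. Also, $\mathbb EN_{xy}^2\ge(\mathbb EN_{xy})^2=4T_Z^2$. Using $(L_x-L_y)^2\le I$, we obtain
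$$
2V_Z=\mathbb E(Z_x-Z_y)^2\ge\mathbb E(N_{xy}-W_{xy})^2\ge4T_Z^2+\mathbb EW_{xy}^2.
$$
Substituting (11) proves assertion 3. ∎

Now let $\mathcal H=\mathcal H_1\otimes\cdots\otimes\mathcal H_k$ with $k\ge2$, and let $H^l$ be a centered family on $\mathcal H_l$ for each $l$. Put
$$
H=\sum_lH^l,\qquad Y=\frac1{k-1}\sum_{l<m}V_{H^l-H^m}\ge0.
$$
Expanding the squares shows that
$$
V_H+(k-1)Y=k\sum_lV_{H^l}.\tag{12}
$$

**Proposition A.2.** *In this setting,*
$$
4\langle T_H\rangle^2\le\langle V_H+Y\rangle\qquad\text{and}\qquad3\langle T_H\rangle^2\le(1-\langle V\rangle)\,\langle V_H+2Y\rangle.
$$

*Proof.* As in (8), we have $\Gamma_H=\sum_l\Gamma_{H^l}$ and $\Gamma_{H^l-H^m}=\Gamma_{H^l}+\Gamma_{H^m}$. Assertion 2 of Lemma A.1 therefore gives
$$
\Gamma_H=\frac1{k-1}\sum_{l<m}\Gamma_{H^l-H^m}\le Y.
$$
By assertion 3,
$$
3T_H^2+VV_H\le V_H+Y.\tag{13}
$$
Taking expectations and using assertion 1 proves the first inequality.

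For the second, note that $V$ commutes with $V_H$ and $Y$, and that $Y\le2(I-V)Y$ by (9). Hence (13) implies $3T_H^2\le(I-V)(V_H+2Y)$. The square root is operator monotone, so
$$
\pm\sqrt3\,T_H\le(I-V)^{1/2}(V_H+2Y)^{1/2}.
$$
Taking expectations and applying the Cauchy–Schwarz inequality completes the proof. ∎

## B Proof of Theorem 3.1

Let $\vec\rho$ be a $k$-collector $\epsilon$-QLDP mechanism on $\mathcal H$, and put $\Delta_x=\delta\rho_x/(e^\epsilon-1)$.

**Choice of $L$.** Write $\rho_{\rm avg}=\sum_ip_i|e_i\rangle\langle e_i|$ with orthonormal $e_i$ and $p_i>0$. We take expectations in the purification $\sum_i\sqrt{p_i}\,|i\rangle|e_i\rangle\in\mathcal R\otimes\mathcal H$. Let $L_x$, acting on $\mathcal R$, be the transpose of the matrix of $\rho_{\rm avg}^{-1/2}\Delta_x\rho_{\rm avg}^{-1/2}$ in the basis $(e_i)$. This family is centered. The privacy constraint gives
$$
\rho_x-\rho_y\le(1-e^{-\epsilon})\rho_x\le(e^\epsilon-1)\rho_{\rm avg}
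$$
for all $x,y$, and hence $\|L_x-L_y\|\le1$.

For every operator $X$ on $\mathcal H$, direct calculation yields
$$
\langle X\rangle=\operatorname{Tr}\rho_{\rm avg}X,\qquad\langle L_xX\rangle=\operatorname{Tr}\Delta_xX.\tag{14}
$$
Similarly, $\langle V\rangle=F^{\rm RLD}(\vec\rho)/(e^\epsilon-1)^2$. Monotonicity under partial traces and (9) give
$$
\bar F^{\rm RLD}\le\langle V\rangle\le\tfrac12.\tag{15}
$$

**Choice of $H^l$.** Fix $\gamma\in[0,1)$. For each $l$, work in an eigenbasis of $\rho_{\rm avg}^{(l)}$ on its support, with eigenvalues $\lambda_i$ and with $\tau_{ij}$ as in (3). Let $\Delta_x^l$ be the marginal of $\Delta_x$ on $\mathcal H_l$. Define
$$
(H_x^l)_{ij}=\frac{2(\Delta_x^l)_{ij}}{(\lambda_i+\lambda_j)(1-\gamma\tau_{ij}^2)},\qquad(K_x^l)_{ij}=\mathrm i\,\tau_{ij}(H_x^l)_{ij},
$$
and extend both matrices by zero outside the support. Both families are Hermitian and centered. Put
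$$
w_{ij}=\mathbb E\,\frac{2|(\Delta_x^l)_{ij}|^2}{\lambda_i+\lambda_j},\qquad
t_l=\sum_{i,j}\frac{w_{ij}}{1-\gamma\tau_{ij}^2},\qquad
\mu_l=\sum_{i,j}\frac{w_{ij}\tau_{ij}^2}{(1-\gamma\tau_{ij}^2)^2}.
$$
Let $t$ and $\mu$ be the averages of $t_l$ and $\mu_l$ over $l$. Then $t=\bar F^{[\gamma]}$.

For Hermitian $X,X'$ supported on this space,
$$
\langle X^2\rangle=\sum_{i,j}\frac{\lambda_i+\lambda_j}2|X_{ij}|^2,\qquad
\langle[X,X']\rangle=\sum_{i,j}(\lambda_i-\lambda_j)X_{ij}X'_{ji}.
$$
Together with (14), these identities give
$$
\langle T_{H^l}\rangle=t_l,\qquad
\langle V_{H^l}\rangle=t_l+\gamma\mu_l,\qquad
\langle V_{K^l}\rangle=\mu_l,\qquad
\mathbb E\langle[H_x^l,K_x^l]\rangle=-2\mathrm i\mu_l.\tag{16}
$$

**Lower bound on $\langle Y\rangle$.** For $l\ne m$, apply Robertson's uncertainty relation to $H_x^l-H_x^m$ and $K_x^l-K_x^m$, and average over $x$. By (16),
$$
\mu_l+\mu_m\le\langle V_{H^l-H^m}\rangle^{1/2}\langle V_{K^l-K^m}\rangle^{1/2}.
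$$
Identity (12) for the families $K^l$ gives $\sum_{l<m}\langle V_{K^l-K^m}\rangle\le k^2\mu$. Summing over $l<m$ and using the Cauchy–Schwarz inequality, we find
$$
k(k-1)\mu\le\bigl((k-1)\langle Y\rangle\bigr)^{1/2}(k^2\mu)^{1/2}.
$$
Therefore,
$$
\langle Y\rangle\ge(k-1)\mu.\tag{17}
$$

**Conclusion.** Let $c\in\{1,2\}$ with $c\le k-1$, and choose $\gamma=(k-1)(k-1-c)/k^2$. By (12), (16), and (17),
$$
\langle V_H+cY\rangle=k^2(t+\gamma\mu)-(k-1-c)\langle Y\rangle\le k^2t.
$$
Also, $\langle T_H\rangle=kt$.

For $c=1$ we have $\gamma=a_k$, and Proposition A.2 gives $4t^2\le t$. This proves (5), whose case $k=2$ is (4).

For $c=2$ we have $\gamma=b_k$, and Proposition A.2 gives $3t^2\le(1-\langle V\rangle)t$. Hence $3t+\langle V\rangle\le1$, which also holds if $t=0$. Combining this with (15) proves (6). ∎

## C Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* By (3), $g_f(z)=\sum_{j\ge0}m_jz^j$ for $z\in[0,1)$, where $m_j=\int\gamma^j\,\mathrm d\pi_f(\gamma)$. These moments are nonincreasing, with $m_0=1$ and limit $\alpha_f$. Suppose that $k\ge3$ and
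$$
m_j\le\tfrac34b_k^j+\tfrac14\qquad\text{for all }j\ge1.\tag{18}
$$
Then $g_f(z)\le\frac34(1-b_kz)^{-1}+\frac14(1-z)^{-1}$, and (6) gives $\bar F^f\le1/4$.

If $\alpha_f<1/4$, only finitely many $j\ge1$ have $m_j>1/4$, and each of them has $m_j<1$. Since $b_k$ increases to $1$, condition (18) holds for all large $k$. The three explicit values follow as well.

- For SLD, inequality (5) applies for all $k\ge2$, because $F^{\rm SLD}\le F^{[a_k]}$.
- For WY, $m_1=1/4$, so (18) holds for all $k\ge3$.
- For BKM, $m_j=1/(2j+1)$, so only $j=1$ needs checking. For $k\ge4$, we have $b_k\ge3/16$ and $\frac34b_k+\frac14\ge\frac{25}{64}>\frac13$.

Next, let $k=2$. With $r=1/(1-z)$, we have $g_f(z)=h(r)$, where
$$
h(r)=\int\frac{r}{\gamma+(1-\gamma)r}\,\mathrm d\pi_f(\gamma).
$$
The function $h$ is nonnegative, nondecreasing, and concave on $(0,\infty)$. Its tangent at $r=2$ thus gives $h(r)\le\beta_0+\beta_1r$, with $\beta_0,\beta_1\ge0$ and $\beta_0+2\beta_1=g_f(1/2)$. By (4) and (15),
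$$
\bar F^f\le\beta_0\bar F^{\rm SLD}+\beta_1\bar F^{\rm RLD}\le\frac{\beta_0}4+\frac{\beta_1}2=\frac{g_f(1/2)}4.
$$

Finally, let $k=3$. All nonconstant Taylor coefficients of $(1-z)g_{\rm BKM}(z)$ are negative, so
$$
(1-z)g_{\rm BKM}(z)\le1-\tfrac23z-\tfrac2{15}z^2\le1.02\left(1-\tfrac34z\right).
$$
The last step holds because $\frac1{50}-\frac{59}{600}z+\frac2{15}z^2$ has negative discriminant. Thus $g_{\rm BKM}\le1.02\,(\frac34+\frac14g_{\rm RLD})$, and (6) with $b_3=0$ completes the proof. ∎

Since the dimension may depend on $\epsilon$, a pointwise Taylor expansion does not suffice for Theorem 3.3. We use the following dimension-free bounds instead. Their proof follows the standard integral method of [18]; see also [21] for the relative entropy.

**Lemma C.1.** *Let $\vec\rho$ be $\epsilon$-QLDP, and let $\omega,\omega'$ lie in the convex hull of its states. Put $\sigma=\rho_{\rm avg}$ and $X=\omega-\omega'$. Then*
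$$
D(\omega\|\omega')\le\frac{e^\epsilon}2J_\sigma^{\rm BKM}[X],\qquad1-e^{-C(\omega,\omega')}\le\frac{e^\epsilon}8J_\sigma^{\rm WY}[X].
$$

*Proof.* Let $h(a,b)$ be either $a\ln(a/b)-a+b$ or $sa+(1-s)b-a^sb^{1-s}$, with $0<s<1$. Partial fractions give
$$
h(a,b)=(a-b)^2\int_0^\infty\frac{w(r)}{a+rb}\,\mathrm dr,
$$
where $w(r)=r(1+r)^{-2}$ in the first case and $w(r)=\pi^{-1}\sin(\pi s)\,r^s(1+r)^{-2}$ in the second.

Let $(a_i,u_i)$ and $(b_j,v_j)$ be the eigenvalues and eigenvectors of $\omega$ and $\omega'$ on their common support. The sum
$$
D_h=\sum_{i,j}h(a_i,b_j)\,|\langle u_i|v_j\rangle|^2
$$
equals $D(\omega\|\omega')$ in the first case and $1-\operatorname{Tr}\omega^s\omega'^{\,1-s}$ in the second. Since $\langle u_i|X|v_j\rangle=(a_i-b_j)\langle u_i|v_j\rangle$,
$$
D_h=\int_0^\infty\operatorname{Tr}\bigl[X(\mathsf L_\omega+r\mathsf R_{\omega'})^{-1}(X)\bigr]w(r)\,\mathrm dr,
$$
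where $\mathsf L$ and $\mathsf R$ denote left and right multiplication.

Both $\omega$ and $\omega'$ are at least $e^{-\epsilon}\sigma$. Hence $(\mathsf L_\omega+r\mathsf R_{\omega'})^{-1}\le e^\epsilon(\mathsf L_\sigma+r\mathsf R_\sigma)^{-1}$ on the Hilbert–Schmidt space. In an eigenbasis of $\sigma$, this yields
$$
D_h\le e^\epsilon\sum_{i,j}|X_{ij}|^2\,\frac{h(\lambda_i,\lambda_j)+h(\lambda_j,\lambda_i)}{2(\lambda_i-\lambda_j)^2},
$$
with the quotient extended by continuity. In the first case, the numerator is $(\lambda_i-\lambda_j)\ln(\lambda_i/\lambda_j)$. In the second, it is at most $(\sqrt{\lambda_i}-\sqrt{\lambda_j})^2$ for every $s$, by the AM–GM inequality. These give the two asserted bounds. ∎

*Proof of Theorem 3.3.* The average of $J^f_{\rho_{\rm avg}}[\rho_x-\rho_y]$ over $x\ne y$ is $\frac{2n}{n-1}F^f$. By Lemma C.1, every $\epsilon$-QLDP mechanism therefore satisfies
$$
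\chi\le\frac{e^\epsilon}2F^{\rm BKM},\qquad
A^\eta\le\frac{e^\epsilon\eta^2}2F^{\rm BKM},\qquad
1-e^{-S^\eta}\le\frac{e^\epsilon\eta^2n}{4(n-1)}F^{\rm WY}.\tag{19}
$$

For $M$, let $\mathbf J$ be the SLD Fisher information matrix of $p\mapsto\sum_xp(x)\rho_x$ at the uniform distribution, in an orthonormal basis of the zero-sum vectors. It has order $n-1$ and trace $nF^{\rm SLD}$. If $\mathbf J$ is singular, there is no locally unbiased estimator. Otherwise, the SLD Cramér–Rao inequality [19] gives $N\cdot\mathrm{MSE}\ge\operatorname{Tr}\mathbf J^{-1}\ge(n-1)^2/\operatorname{Tr}\mathbf J$. In both cases,
$$
M\le\frac n{(n-1)^2}F^{\rm SLD}.\tag{20}
$$

Apply (19) and (20) to a collector whose relevant Fisher information is at most the average, and use Theorem 3.2. Since $g_{\rm WY}(1/2)=4-2\sqrt2$ and $g_{\rm BKM}(1/2)=\sqrt2\ln(1+\sqrt2)$, we obtain
$$
\mathrm{OPT}_{n,k}(\epsilon;\Phi)\le c_k(\Phi)\,d_\Phi\,\epsilon^2+O(\epsilon^3),
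$$
where
$$
d_M=\frac n{4(n-1)^2},\qquad d_{S^\eta}=\frac{n\eta^2}{16(n-1)},\qquad d_\chi=\frac18,\qquad d_{A^\eta}=\frac{\eta^2}8.
$$

It remains to show that $\mathrm{OPT}^{\rm C}_n(\epsilon;\Phi)\ge d_\Phi\epsilon^2/r_n+o(\epsilon^2)$. For $\chi$, $S^\eta$, and $A^\eta$, this holds with equality by [1, Corollary 3.2 and Theorem 3.3].

For $M$, use the subset mechanism [4]. It reports a set $B\subset[n]$ of size $\lfloor n/2\rfloor$ with probability proportional to $1+(e^\epsilon-1)\mathbf 1_B(x)$. With $u=\lfloor n/2\rfloor/n$, its Fisher information is
$$
\frac{u(1-u)(e^\epsilon-1)^2}{(1+u(e^\epsilon-1))^2}=\frac{\epsilon^2}{4r_n}+o(\epsilon^2).
$$
By permutation symmetry, $\mathbf J$ is a scalar matrix. The classical Cramér–Rao bound is attained by a locally unbiased estimator, so (20) is an equality for this mechanism. This gives the required lower bound. The last assertion of the theorem follows from (2). ∎

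## D Proof of Theorem 3.5

By (2), it suffices to construct $k$-collector mechanisms whose marginals all approach the value (7). As in [6], we start from rank-one perturbations of a fixed matrix.

Let $|0\rangle,|1\rangle,\dots,|n\rangle$ be the standard basis of $\mathbb C^{n+1}$. Put $\Pi=I-|0\rangle\langle0|$ and $a=\sqrt2\sinh(\epsilon/2)$, and define
$$
U_x=I+a|x\rangle\langle0|,\qquad G_x=U_xU_x^\dagger=\Pi+(|0\rangle+a|x\rangle)(\langle0|+a\langle x|).
$$
For $x\ne y$, we have $U_x^{-1}U_y=I+|v\rangle\langle0|$, where $|v\rangle=a(|y\rangle-|x\rangle)$ has norm $b=2\sinh(\epsilon/2)$. Thus $U_x^{-1}G_y(U_x^{-1})^\dagger$ equals
$$
G'=\begin{pmatrix}1&b\\b&1+b^2\end{pmatrix}
$$
on the span of $|0\rangle$ and $|v\rangle/b$, and it is the identity on the orthogonal complement. The matrix $G'$ has determinant $1$ and trace $2\cosh\epsilon$, so its eigenvalues are $e^{\pm\epsilon}$. Consequently, $G_y\le e^\epsilon G_x$.

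For $\kappa>0$, define a linear map $W\colon\mathbb C^{n+1}\to(\mathbb C^{n+1})^{\otimes k}$ by
$$
W|0\rangle=|0\rangle^{\otimes k},\qquad W|x\rangle=\kappa\sum_{l\in[k]}|0\rangle^{\otimes(l-1)}|x\rangle|0\rangle^{\otimes(k-l)}\quad(x\in[n]).
$$
The trace $Z_\kappa=\operatorname{Tr}WG_xW^\dagger=1+k\kappa^2(n+a^2)$ does not depend on $x$. Hence $\rho_x=WG_xW^\dagger/Z_\kappa$ defines a $k$-collector $\epsilon$-QLDP mechanism. Taking partial traces gives, for every $l$,
$$
\rho_x^{(l)}=Z_\kappa^{-1}E_\kappa\bigl(G_x+\zeta_\kappa|0\rangle\langle0|\bigr)E_\kappa,
$$
where $E_\kappa=|0\rangle\langle0|+\kappa\Pi$ and $\zeta_\kappa=(k-1)\kappa^2(n+a^2)$.

Fix $x\ne y$ and put $\bar G=(1-\theta)G_x+\theta G_y$, which is invertible. The term of $R^\theta(\vec\rho^{\,(l)})$ indexed by $(x,y)$ is
$$
Z_\kappa^{-1}\operatorname{Tr}E_\kappa^2\,(G_y-G_x)\bigl(\bar G+\zeta_\kappa|0\rangle\langle0|\bigr)^{-1}(G_y-G_x).
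$$
As $\kappa\to+0$, it tends to $\langle0|(G_y-G_x)\bar G^{-1}(G_y-G_x)|0\rangle$. Since $U_x^\dagger|0\rangle=|0\rangle$, we may replace $G_x$ and $G_y$ by $I$ and $G'$ in this limit. It therefore equals
$$
\begin{pmatrix}0&b\end{pmatrix}\begin{pmatrix}1&\theta b\\\theta b&1+\theta b^2\end{pmatrix}^{-1}\begin{pmatrix}0\\b\end{pmatrix}=\frac{b^2}{1+\theta(1-\theta)b^2}.
$$
Because $b^2=(e^\epsilon-1)^2/e^\epsilon$, this is the value (7) for every pair $x\ne y$ and every collector. ∎

## References

[1] Y. Yoshida. Optimal quantum locally differentially private mechanisms in the high-privacy regime. arXiv:2605.27278 (2026).

[2] J. C. Duchi, M. I. Jordan, and M. J. Wainwright. Local privacy and statistical minimax rates. *Proc. FOCS* (2013).

[3] P. Kairouz, S. Oh, and P. Viswanath. Extremal mechanisms for local differential privacy. *J. Mach. Learn. Res.* 17 (2016).

[4] M. Ye and A. Barg. Optimal schemes for discrete distribution estimation under locally differential privacy. *IEEE Trans. Inf. Theory* 64 (2018).

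[5] Y. Yoshida and M. Hayashi. Classical mechanism is optimal in classical-quantum differentially private mechanisms. *Proc. ISIT* (2020).

[6] Y. Yoshida. Mathematical comparison of classical and quantum mechanisms in optimization under local differential privacy. arXiv:2011.09960.

[7] S.-H. Nam, H.-Y. Park, S.-H. Lee, and J. Bae. Quantum advantage in locally differentially private hypothesis testing. arXiv:2501.10152.

[8] J.-H. Jung, S.-H. Nam, and S.-H. Lee. Quantum advantage in privacy-preserving hypothesis testing via entanglement-assisted classical communication. arXiv:2611.34029 (2026).

[9] H. Barnum, C. M. Caves, C. A. Fuchs, R. Jozsa, and B. Schumacher. Noncommuting mixed states cannot be broadcast. *Phys. Rev. Lett.* 76 (1996).

[10] D. Janzing and T. Beth. Quasi-order of clocks and their synchronism and quantum bounds for copying timing information. *IEEE Trans. Inf. Theory* 49 (2003).

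[11] X.-M. Lu, Z. Sun, X. Wang, S. Luo, and C. H. Oh. Broadcasting quantum Fisher information. arXiv:1206.2821.

[12] X. Xiao, Y. Yao, L.-M. Zhou, and X. Wang. Distribution of quantum Fisher information in asymmetric cloning machines. arXiv:1409.2199.

[13] G. Chiribella and G. M. D'Ariano. Quantum information becomes classical when distributed to many users. *Phys. Rev. Lett.* 97 (2006).

[14] F. G. S. L. Brandão, M. Piani, and P. Horodecki. Generic emergence of classical features in quantum Darwinism. *Nat. Commun.* 6 (2015).

[15] E. Arthurs and J. L. Kelly. On the simultaneous measurement of a pair of conjugate observables. *Bell Syst. Tech. J.* 44 (1965).

[16] D. Petz. Monotone metrics on matrix spaces. *Linear Algebra Appl.* 244 (1996).

[17] F. Kubo and T. Ando. Means of positive linear operators. *Math. Ann.* 246 (1980).

[18] A. Lesniewski and M. B. Ruskai. Monotone Riemannian metrics and relative entropy on noncommutative probability spaces. *J. Math. Phys.* 40 (1999).

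[19] A. S. Holevo. *Probabilistic and Statistical Aspects of Quantum Theory.* North-Holland (1982).

[20] K. Yamagata, A. Fujiwara, and R. D. Gill. Quantum local asymptotic normality based on a new quantum likelihood ratio. *Ann. Statist.* 41 (2013).

[21] L. Gao and C. Rouzé. Complete entropic inequalities for quantum Markov chains. *Arch. Ration. Mech. Anal.* 245 (2022).
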